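# From Loss Noise to Memory in Online SGD: A Fluctuation–Response Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Forcing–memory theories of SGD explain schedule effects through a kernel that records how long injected noise survives. This kernel is usually fitted to runs in which the schedule changes. We show that it is already visible in the noise of a constant-schedule loss curve. For linear random features with Gaussian data and label noise, the autocorrelation of the mini-batch training loss is one quarter of the memory kernel with all feedback included, up to an explicit error. The error bound is non-asymptotic and uniform over spectra, targets, widths, and batch sizes, and it allows feedback of order one. For constant-norm features and batch size one, the stationary law is exact for every feature distribution. Thus the memory exponent $q_{\mathcal K}$ is the decay exponent of loss correlations. One logged curve of length $N$ estimates the kernel up to lag $N^{1-\gamma}$ for any fixed $\gamma>0$. Lags much larger than $N$ cannot be recovered, and the exact mean curve does not determine the kernel.

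## 1 Introduction

Wang, Liu and Chen (2026) split the expected loss of online SGD into a forcing term $F$ and a memory kernel $K$. The decay exponent $q_{\mathcal K}$ of the kernel separates long memory (LM) from integrable memory (IM) and limits what a schedule can achieve. Their language-model fits give $q_{\mathcal K}\approx1$. They also note two gaps between this theory and observation: their spectral criterion concerns $F$ and $K$ separately, and their fits are not independent measurements of the exponent.

Both gaps concern the *mean* of the loss. A training log also contains fluctuations, which are normally smoothed away. We ask two questions about them. The first concerns *structure*: how is the noise in a loss curve related to the memory kernel? The second concerns *measurement*: does one scalar curve, with no change of schedule, determine that kernel?

### 1.1 Contributions and findings

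Let $\ell_t$ be the mini-batch loss, and let $G=K+K*K+\cdots$ be the memory kernel with feedback. Our main result gives

$$
\underbrace{4\,\mathrm{Corr}(\ell_t,\ell_{t+n+1})}_{\text{noise in the log}}\;\approx\;\underbrace{G(n)}_{\text{response to one injection}}\;\longrightarrow\;\underbrace{K,\ q_{\mathcal K}}_{\text{memory}} .
$$

No fitted constant appears.

- **A fluctuation–response law.** Theorem 1 proves this relation at every lag for discrete SGD, from any initial error. It needs neither stationarity nor a power-law spectrum.
- **Observable regimes.** Loss correlations decay with exponent $q_{\mathcal K}$, whatever the target. Their sum gives the share of the terminal loss caused by SGD noise (Corollary 2).
- **An exact law without Gaussian features.** For constant-norm features, the relation is an identity at every stable learning rate (Theorem 3).
- **Measurement from one curve.** An explicit estimator recovers $K$ over a nearly optimal range of lags (Theorem 4, Corollary 5, Proposition 6).

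### 1.2 Related work

**Volterra equations and fitted response laws.** The mean dynamics are due to Paquette et al. (2021, 2024) and, in the form used here, Wang, Liu and Chen (2026). Luo et al. (2025) and Li et al. (2025) fit parametric responses using runs with decaying learning rates. We use one constant-schedule run and no parametric form.

**Fluctuation–dissipation relations.** The idea of reading a response from spontaneous fluctuations comes from statistical physics (Kubo, 1966). The nearest physical analogue links energy correlations to the frequency-dependent specific heat (Nielsen and Dyre, 1996). For SGD, Yaida (2019) and Han et al. (2021) derive stationary equal-time identities. Mignacco and Urbani (2022) and Li and Goldenfeld (2026) use physics methods to compare two-time correlations and responses of the weights. In the additive-noise Ornstein–Uhlenbeck model (Mandt et al., 2017), with noise covariance proportional to the Hessian, Wick's formula makes the loss autocovariance proportional to $K$. That calculation omits feedback. To our knowledge, the law with feedback and its use on the training log are new.

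**Single-run fluctuations.** Ben Arous et al. (2022) and Balasubramanian et al. (2023) derive diffusion limits for fluctuations of high-dimensional SGD. Paquette et al. (2025) and Wen et al. (2026) prove concentration of single runs around Volterra predictions. We identify the covariance of the remaining fluctuation, uniformly in time and lag.

## 2 Problem setup and exact loss dynamics

### 2.1 Online SGD and its two losses

We use the model of Wang, Liu and Chen (2026), with Gaussian label noise. Let $x\sim\mathcal N(0,\Lambda)$ and $y=\langle x,\theta^\star\rangle+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$. The predictor is $f_a(x)=\langle W^\top x,a\rangle$. We condition on $W\in\mathbb R^{d\times m}$, which may be any matrix. Each step uses a fresh batch:

$$
a_{t+1}=a_t-\frac{\eta}{B}\sum_{i=1}^BW^\top x_t^i\,\big(f_{a_t}(x_t^i)-y_t^i\big).
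$$

The initial point is deterministic and otherwise arbitrary. Write $\mathbb E_t$ for expectation given the batches before step $t$. The training loss, population loss, and mean curve are

$$
\ell_t=\frac1B\sum_{i=1}^B\big(f_{a_t}(x_t^i)-y_t^i\big)^2,\qquad L_t=\mathbb E_t\ell_t,\qquad \mu_t=\mathbb EL_t .
$$

All three include the label noise. The autocorrelation is $\rho_t(n)=\mathrm{Cov}(\ell_t,\ell_{t+n})/\mathrm{Var}(\ell_t)$.

### 2.2 Memory, feedback, and the response kernel

Let $\lambda_j$ be the eigenvalues of $\widehat H=\Lambda^{1/2}WW^\top\Lambda^{1/2}$, and set

$$
h_j=\eta\lambda_j,\qquad k_j=h_j^2/B,\qquad q_j=(1-h_j)^2+k_j,\qquad K(n)=\sum_jk_jq_j^n .
$$

With $(K*f)(t)=\sum_{s<t}K(t-1-s)f(s)$, the mean curve solves $\mu=\sigma^2+F+K*\mu$, where $F$ is the propagated initial error. The *response kernel* is defined by

$$
G=K+K*G. \tag{1}
$$

Each of $K$ and $G$ determines the other recursively. Put $\kappa=\sum_nK(n)$ and $\omega=K(0)=\eta^2\operatorname{tr}(\widehat H^2)/B$.

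**Assumption 1 (Stability and small one-step injection).** For some $\delta>0$ and $\kappa_0<1$,

$$
\eta(1+1/B)\lambda_{\max}\le2-\delta,\qquad\kappa\le\kappa_0,\qquad\omega\le\omega_0,
$$

where $\omega_0>0$ is a sufficiently small constant depending only on $(\delta,\kappa_0)$.

The first two conditions are the stability assumption of Wang, Liu and Chen. They imply $\omega\le4\operatorname{tr}(\widehat H^2)/(\lambda_{\max}\operatorname{tr}\widehat H)$. For Gaussian random features with population spectrum $j^{-2\alpha}$, $0<\alpha\le1/2$, and $d\asymp m$, this bound tends to zero in probability. The third condition is therefore automatic at large width in the LM and finite-bulk regimes and on the line $q_{\mathcal K}=1$. In IM it asks that $\eta^2/B$ be small.

## 3 When does loss noise reveal the memory kernel?

### 3.1 The fluctuation–response law

Our error term is $\Delta(n)=\omega G(n)+G(n)-G(n+1)$. It is nonnegative and nonincreasing, and Lemma A.1 gives

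$$
\Delta(n)\le2\eta\lambda_{\max}G(n),\qquad\sum_n\Delta(n)=\frac{\omega}{1-\kappa},\qquad\sum_nG(n)=\frac{\kappa}{1-\kappa}. \tag{2}
$$

**Theorem 1 (Fluctuation–response law).** Under Assumption 1, there is $C=C(\delta,\kappa_0)$ such that, for all $t\ge1$ and $n\ge0$,

$$
\big|2B\,\mathrm{Cov}(\ell_t,\ell_{t+n+1})-\mu_t^2G(n)\big|+\big|2B\,\mathrm{Cov}(L_t,L_{t+n})-\mu_t^2G(n)\big|\le CL_0^2\Big(\Delta(n)+\frac1t\Big). \tag{3}
$$

If also $L_0\le c_\sigma\sigma^2$, then, with $C$ depending additionally on $c_\sigma$,

$$
\big|4\rho_t(n+1)-G(n)\big|\le C\Big(\Delta(n)+\frac1t\Big). \tag{4}
$$

Summed over $v$ lags, the error in (4) is $O(\omega+v/t)$, even when the total feedback $\kappa$ is of order one.

**Why the mean equation does not imply the law.** Take $B=1$ and $d$ modes with $h_j=h\to0$ and $dh/2\to\kappa$. The diffusion model $\mathrm de_j=-he_j\,\mathrm dt+h\sqrt L\,\mathrm dw_j$, with $L=\sigma^2+|e|^2$, has the same limiting Volterra equation as SGD. Itô's formula gives it stationary loss variance $\sim h\kappa\mu^2/(1-\kappa)$. Theorem 1 gives $\sim h\kappa\mu^2$ for SGD. The difference comes from a negative rank-one term in the covariance of one actual update. Because of that term, the noise covariance matches the dissipation of the mean dynamics.

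### 3.2 Reading the propagation regime

**Corollary 2 (Exponent and noise floor).** Assume the hypotheses of (4).

(a) Suppose $K(n-1)\asymp c(1+\eta n)^{-q_{\mathcal K}}$ for $1\le n\le n_\star$, with $q_{\mathcal K}\ge0$. On this window,

$$
G(n-1)\asymp K(n-1),\qquad4\rho_t(n)=G(n-1)\big[1+O(\omega+1/n)\big]+O(1/t).
$$

The constants depend also on $q_{\mathcal K}$ and the assumed comparison constants.

(b) Let $\rho$ be any pointwise limit point of $\rho_t$ as $t\to\infty$, and let $\tau=1+2\sum_{n\ge1}\rho(n)$. If $R_{\rm app}$ is the error in the null space of $\widehat H$, then

$$
\mu_\infty=\big(2\tau-1+O(\omega)\big)\,(\sigma^2+R_{\rm app}).
$$

Part (a) gives the regimes their usual time-series meaning. On the scaling window, IM has summable loss correlations and LM has long-range dependence. The boundary $q_{\mathcal K}=1$ has correlations of order $1/n$, and the finite-bulk kernel is the flat case. Since $G$ does not depend on the target, this holds even when forcing dominates the mean curve.

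### 3.3 An exact law for normalized features

Let $\phi$ have any distribution with $|\phi|^2=\varrho$ almost surely. Let $y=\langle\phi,a^\star\rangle+\varepsilon$, with independent $\varepsilon\sim\mathcal N(0,\sigma^2)$. Run SGD with $B=1$ and $0<\eta\varrho<2$. Define

$$
H=\mathbb E\phi\phi^\top,\qquad\mathcal T(Q)=\mathbb E\big[(I-\eta\phi\phi^\top)Q(I-\eta\phi\phi^\top)\big],\qquad G(n)=\eta^2\operatorname{tr}(H\,\mathcal T^nH).
$$

This is the extra expected loss $n$ steps after an injection with covariance $\eta^2H$. For Gaussian features the same formula gives the kernel in (1).

**Theorem 3 (Exact distribution-free law).** The distribution $\mathcal N\big(a^\star,\frac{\eta\sigma^2}{2-\eta\varrho}I\big)$ is invariant. Under it, with $\mu=\mathbb E\ell_0$ and $\tau=1+2\sum_{n\ge1}\rho(n)$,

$$
4\rho(n+1)=G(n)\quad(n\ge0),\qquad\mu=(2\tau-1)\sigma^2 .
$$

## 4 How one loss curve measures memory

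We observe only $\ell_0,\dots,\ell_{N-1}$ and $B$. Fix $\gamma\in(0,1/2]$ and suppose $B\le N^{c_B}$. Set

$$
\theta=N^{-\gamma/7},\quad v=\lfloor N^{1-\gamma}\rfloor,\quad M=\lfloor\theta N\rfloor,\quad p=\Big\lceil\frac{7(1+c_B)}{2\gamma}\Big\rceil,\quad b_n=\lceil\theta(n+1)\rceil .
$$

Let $\widehat\mu$ be the average of the last $M$ losses. Let $\tilde\ell_t$ be their residuals after a least-squares fit by a polynomial of degree less than $p$. For $0\le n<v$, define

$$
\widehat C(n)=\frac{2B}{M-3v}\sum_{t=N-M+v}^{N-2v-1}\Big(\frac1{b_n}\sum_{i<b_n}\tilde\ell_{t-i}\Big)\Big(\frac1{b_n}\sum_{i<b_n}\tilde\ell_{t+n+1+i}\Big).
$$

Put $\widehat G=\widehat C/\widehat\mu^2$, and obtain $\widehat K$ from $\widehat G$ through (1).

**Theorem 4 (Single-curve estimation).** Under Assumption 1, for $N\ge N_0$ and all $n<v$,

$$
\mathbb E\big|\widehat C(n)-\mu_N^2G(n)\big|\le CL_0^2\Big(\Delta(n)+\frac{\theta}{n+1}\Big),\qquad\mathbb E|\widehat\mu-\mu_N|\le CL_0\theta .
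$$

Here $C$ and $N_0$ depend only on $(\delta,\kappa_0,\gamma,c_B)$.

The measured kernel also gives the response to a ratio path $r_s=B_s/\eta$. Continue the run from step $N$ with deterministic batch sizes $B_s\ge B$. Put $\beta_s=1-B/B_s$, let $\mu'_t$ be the resulting mean curve, and define

$$
\widehat\mu'_t=\widehat\mu-\sum_{N\le s<t}\widehat G(t-1-s)\,\beta_s\,\widehat\mu'_s .
$$

**Corollary 5 (Kernel and ratio response).** Suppose also that $L_0\le c_\sigma\sigma^2$, and let $\xi\in(0,1)$. With probability at least $1-C(\omega+\theta\log N)/\xi$,

$$
\sum_{n<v}|\widehat K(n)-K(n)|\le\xi,\qquad\max_{N\le t\le N+v}|\widehat\mu'_t-\mu'_t|\le\xi L_0,
$$

simultaneously for all such continuations. Now $C$ depends also on $c_\sigma$.

**What one curve cannot identify.** The next result shows that the fluctuations are necessary and that the range of lags is optimal up to the factor $N^\gamma$.

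**Proposition 6 (Two limits).**

(a) Every stable spectrum admits a target and a noise level for which $\mu_t\equiv1$.

(b) Let $v_N/N\to\infty$. There are two sequences of models with common $(\eta,B)$, satisfying Assumption 1 with $\omega\to0$, such that the laws of $(\ell_t)_{t<N}$ have total variation distance tending to zero. Yet $\sum_{n<v_N}K(n)$ tends to $1/4$ for one sequence and to $1/2$ for the other.

## 5 Conclusion and discussion

One kernel governs both the response of the mean loss to a schedule and the correlations of the loss around its mean. Memory can therefore be measured without changing the schedule or inspecting the weights.

The proofs cover frozen features, squared loss, fresh independent batches, and Gaussian label noise. We report no language-model experiments. For language models, the law suggests a test that does not rely on a surrogate fit: if $q_{\mathcal K}\approx1$ reflects this mechanism, the detrended loss at constant learning rate should have autocorrelation of order $1/n$ on the scaling window.

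## Organization and scope of the appendix results

Appendix A bounds the mean dynamics and the noise of one update. Appendix B proves Theorem 1 and Corollary 2. Appendix C proves Theorem 3, and Appendix D proves the results of Section 4. We use three published inequalities.

1. **Burkholder (1973), with Minkowski's inequality.** For martingale differences $D_s$ and $r\ge2$, $\|\sum D_s\|_r^2\le C_r\sum\|D_s\|_r^2$.
2. **Hypercontractivity (Janson, 1997, Chapter 5).** A polynomial $f$ of degree at most four in Gaussian variables satisfies $\|f\|_r\le C_r\|f\|_2$.
3. **Ritt's condition (Nagy and Zemánek, 1999; Lyubich, 1999).** If a bounded operator on a complex Banach space satisfies $\|(z-A)^{-1}\|\le c/|z-1|$ for all $|z|>1$, then $\sup_n\big(\|A^n\|+n\|A^n(I-A)\|\big)<\infty$. Applying this to direct sums shows that the bound depends only on $c$.

## Notation guide

Write $\Lambda^{1/2}(Wa_t-\theta^\star)$ in the eigenbasis of $\widehat H$. Append a coordinate equal to $\sigma$, with $h_0=0$, and call the result $e(t)$. With $z$ ranging over $B$ fresh standard Gaussian vectors,

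$$
e_j(t+1)=e_j(t)-\frac{h_j}B\sum_zz_j\langle z,e(t)\rangle,\qquad\ell_t=\frac1B\sum_z\langle z,e(t)\rangle^2=Y_tL_t .
$$

Here $Y_t\sim\chi_B^2/B$ is independent of the past. Put $X_j=e_j^2$ and $u(t)=\mathbb EX(t)$, so that $L=\sum_jX_j$. Gaussian moments give

$$
X(t+1)=AX(t)+\zeta(t),\qquad A=\operatorname{diag}(q)+k\mathbf 1^\top,\qquad\mathbb E_t\zeta(t)=0 .
$$

With $g(l)=(A^\top)^l\mathbf 1\ge0$, it follows that

$$
L_t-\mu_t=\sum_{s<t}\langle g(t-1-s),\zeta(s)\rangle. \tag{5}
$$

Products such as $hk$ and matrix inequalities are entrywise. By homogeneity we take $L_0=1$.

## A Mean dynamics and one-step noise

**Lemma A.1 (Mean dynamics).** The relations (2) hold, as do the following.

(a) $A^lk=kg(l)$ and $\langle k,g(l)g(n)\rangle=G(l+n)$. The sequences $G$ and $\Delta$ are nonnegative and nonincreasing. Also $G(n)\le C/(n+1)$ and $G(n)-G(n+1)\le CG(\lfloor n/2\rfloor)/(n+1)$.

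(b) $\|A^n(I-A)^p\|_{1\to1}\le C_p(n+1)^{-p}$.

(c) $g_j(l)\le C$, $\ g_j(l+n)\le Cg_j(n)$, $\ \sum_lh_jg_j(l)\le C$, and $h_jg_j(l)\le C/(l+1)$.

(d) The vector $\psi(n)=G(n)\mathbf 1+hg(n)$ satisfies $\langle k,\psi(n)\rangle\le C\Delta(n)$.

*Proof.* Stability gives $q_j\in[0,1]$ and $\delta h_j\le1-q_j\le2h_j$. Also $\kappa=\sum_{h_j>0}k_j/(1-q_j)$.

We have $g(l+1)=qg(l)+\langle k,g(l)\rangle\mathbf 1$. Iterating and pairing with $k$ shows that $\langle k,g(l)\rangle$ solves (1), so it equals $G(l)$. Hence

$$
g_j(l)=q_j^l+\sum_{s<l}q_j^{l-1-s}G(s),\qquad(1-q_j)g_j(l)=G(l)+g_j(l)-g_j(l+1). \tag{6}
$$

Summing (1) gives $\sum G=\kappa/(1-\kappa)$, and the formula for $\sum\Delta$ follows. Pairing the second identity in (6) with $k$ gives $\Delta(n)=\langle k,(1-q)g(n)\rangle$. This proves (2).

The matrix $A\operatorname{diag}(k)$ is symmetric, which gives the identities in (a). Moreover $G(n)=\sqrt k^{\,\top}S^n\sqrt k$, where $S=\operatorname{diag}(q)+\sqrt k\sqrt k^{\,\top}$ is positive semidefinite. Since $G$ is summable, $G(n)=\int x^n\,\nu(\mathrm dx)$ for a positive measure on $[0,1)$. This gives the rest of (a). Part (d) follows from $\omega G\le\Delta$ and $\delta\langle k,hg\rangle\le\Delta$.

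For $|z|>1$ we have $|z-q_j|\ge1-q_j$, and hence $|z-1|\le2|z-q_j|$. With $Q=\operatorname{diag}(q)$, it follows that $\|(z-Q)^{-1}k\mathbf 1^\top\|_{1\to1}\le\kappa$. A Neumann series gives

$$
\|(z-A)^{-1}\|_{1\to1}\le\frac{2}{(1-\kappa)|z-1|}.
$$

Ritt's condition gives (b) for $p=1$. Splitting $A^n$ into $p$ factors gives the general case.

The first and third bounds in (c) follow from the first identity in (6). The second follows by applying $(A^\top)^n$ to $g(l)\le C\mathbf 1$. The last follows from the second identity in (6), together with (a) and (b). ∎

Define $P_j=k_jL+h_jX_j$ and $\dot X=(A-I)X$. Let

$$
Z_{ij}(X)=B\,\mathrm{Cov}_t(\zeta_i,\zeta_j),\qquad V_j(X)=B\,\mathrm{Cov}_t(\ell_t,\zeta_j).
$$

**Lemma A.2 (Covariance of one update).** Both $Z_{ij}$ and $V_j$ are quadratic forms in $X$. Their coefficients are bounded in absolute value by those of $C(P_iP_j+1_{i=j}h_iLP_i)$ and $CLP_j$, respectively. For $X\ge0$,

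$$
\begin{aligned}
Z_{ij}&=2\dot X_i\dot X_j-4h_ih_jX_iX_j+4\cdot1_{i=j}h_i^2LX_i+O\big((h_i+h_j)P_iP_j+1_{i=j}h_i^2LP_i\big),\\
V_j&=2L\dot X_j+O(h_jLP_j).
\end{aligned} \tag{7}
$$

Furthermore, $f^\top Zf\le CL\sum_jf_j^2h_jP_j$ for every vector $f$.

*Proof.* Split each $z$ into its components along and orthogonal to $e$. Given $Y$, the vector $B^{-1}\sum_zz\langle z,e\rangle$ is Gaussian with mean $Ye$ and covariance $(Y/B)(LI-ee^\top)$. The updated squares $X'$ therefore satisfy

$$
\mathbb E[X_j'\mid Y]=X_j+Y\big(k_j(L-X_j)-2h_jX_j\big)+Y^2h_j^2X_j,
$$

$$
\begin{aligned}
B\,\mathrm{Cov}(X_i',X_j'\mid Y)={}&4Y(1-Yh_i)(1-Yh_j)\,h_ih_j\,(1_{i=j}LX_i-X_iX_j)\\
&+\frac{2Y^2}B\,h_i^2h_j^2\,\big(1_{i=j}(L^2-2LX_i)+X_iX_j\big).
\end{aligned}
$$

The coefficient of $Y$ in the first display is $\dot X_j+O(h_j^2X_j)$. We have $\mathbb EY=1$, $B\,\mathrm{Var}\,Y=2$, $B\,\mathrm{Var}(Y^2)\le C$, $\mathbb EY^3\le C$, and $h_j\le2$. The law of total covariance now gives the coefficient bounds and (7).

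The last claim follows from Cauchy–Schwarz, because $\sum_{h_j>0}P_j/h_j\le(2\kappa+1)L$. ∎

Put $w_j(s)=h_jq_j^sX_j(0)$ and $\pi(s)=k+w(s)$. For $r=1,2$ we have $h_j^rq_j^s\le C(s+1)^{-r}$. Using this when $s\ge l$, and Lemma A.1(c) when $s<l$, gives

$$
\langle g(l),w(s)\rangle\le\frac C{l+s+1},\qquad\langle g(l)^2,hw(s)\rangle\le\frac C{(l+s+1)^2}. \tag{8}
$$

**Lemma A.3 (Moments).** We have $\|L_s\|_4\le C$ and $\|P_j(s)\|_4\le C\pi_j(s)$. For deterministic $f$ and finitely supported deterministic $c$,

$$
B\|\langle f,\zeta(s)\rangle\|_4^2\le C\langle f^2,h\pi(s)\rangle,\qquad B\|\langle g(l),\zeta(s)\rangle\|_4^2\le\frac C{(l+1)^2}, \tag{9}
$$

$$
B\Big\|\sum_tc_t(\ell_t-\mu_t)\Big\|_4^2\le C\sum_tc_t^2. \tag{10}
$$

*Proof.* Let $S_t=\max_{s\le t}\|L_s\|_4$, which is finite and at least one. The martingale difference $e_j(s+1)-(1-h_j)e_j(s)$ has conditional variance $k_j(L_s+X_j(s))\le2k_jL_s$. Conditional hypercontractivity and Burkholder's inequality in $L^8$ give, for $h_j>0$ and $s\le t$,

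$$
\|X_j(s)\|_4\le2q_j^sX_j(0)+CS_tk_j/h_j .
$$

Thus $\|P_j(s)\|_4\le CS_t\pi_j(s)$. Hypercontractivity, Lemma A.2 and Hölder's inequality give the first bound in (9) with an extra factor $S_t^2$. Inserting this in (5) yields, for $s\le t$,

$$
\|L_s-\mu_s\|_4^2\le CS_t^2\,(\omega+h_{\max})/B\le CS_t^2\sqrt\omega,
$$

where we used $h_{\max}^2/B\le\omega$. Since $\mu_s\le C$, we get $S_t\le C+C\omega^{1/4}S_t$. Choosing $\omega_0$ small gives $S_t\le C$. The second bound in (9) follows from (8) and $\langle g(l)^2,hk\rangle\le CG(l)/(l+1)$.

The sum in (10) has martingale differences $c_s(Y_s-1)L_s+\langle f(s),\zeta(s)\rangle$, where $f(s)=\sum_{t>s}c_tg(t-1-s)$. The first part has squared $L^4$ norm at most $Cc_s^2/B$. For the second, Young's inequality gives $\sum_sf_j(s)^2\le Ch_j^{-2}\sum_tc_t^2$ when $h_j>0$. Now use (9) and $\sum_{h_j>0}\pi_j(0)/h_j\le2\kappa+1$. ∎

The *dissipation matrix* of the mean dynamics is $\mathcal E=\operatorname{diag}(k)-A\operatorname{diag}(k)A^\top$. Its entries are

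$$
\mathcal E_{ij}=1_{i=j}k_i(1-q_i^2)-(q_i+q_j+\omega)k_ik_j. \tag{11}
$$

**Lemma A.4 (Covariance majorant).** There are nonnegative symmetric matrices $\Gamma$ and $\Gamma'(t)$ with

$$
|\mathrm{Cov}(X_i(t),X_j(t))|\le\Gamma_{ij}+\Gamma'_{ij}(t),\qquad\Gamma\mathbf 1\le Ck,\qquad\mathbf 1^\top\Gamma'(t)\mathbf 1\le\frac C{t+1}.
$$

*Proof.* With $l=t-1-s$, the covariance matrix is $B^{-1}\sum_{s<t}A^l\,\mathbb EZ(X(s))\,(A^\top)^l$. By Lemmas A.2 and A.3, $|\mathbb EZ|\le C(\pi\pi^\top+\operatorname{diag}(h\pi))$. Set

$$
\Gamma=C\sum_{l\ge0}A^l\big(kk^\top+\operatorname{diag}(hk)\big)(A^\top)^l,
$$

and let $\Gamma'(t)$ collect the terms containing $w$.

The $kk^\top$ part of $\Gamma$ has row sums $C\sum_lG(l)\,kg(l)\le Ck$. By (11), $\delta\operatorname{diag}(hk)\le\mathcal E+3kk^\top$. The partial sums of $\sum_lA^l\mathcal E(A^\top)^l$ telescope and are at most $\operatorname{diag}(k)$. Hence $\Gamma\mathbf 1\le Ck$.

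Finally, (8) bounds $\mathbf 1^\top\Gamma'(t)\mathbf 1$ by $C\sum_{l<t}\big(G(l)/t+t^{-2}\big)$. ∎

## B Proof of the fluctuation–response law

### B.1 Proof of Theorem 1

Throughout, $l=t-1-s$ and $s_0=\lfloor t/2\rfloor$. By (5),

$$
B\,\mathrm{Cov}(L_t,L_{t+n})=\sum_{s<t}\mathbb E\big[g(l)^\top Z(X(s))\,g(l+n)\big].
$$

By (9) and Cauchy–Schwarz, the terms with $s<s_0$ contribute $O(1/t)$. We now restrict to $s_0\le s<t$.

*Step 1: replacing the state by its mean.* By Lemma A.2, the summand is the expectation of a form $\sum_{ij}\Theta_{ij}(l)X_iX_j$, where we may choose

$$
|\Theta_{ij}(l)|\le C\Big[\psi_i(l)\psi_j(l+n)+\langle hk,g(l)g(l+n)\rangle+h_j^2g_j(l)g_j(l+n)\Big].
$$

Lemma A.1 gives

$$
\sum_l|\Theta_{ij}(l)|\le C\psi_j(n),\qquad|\Theta_{ij}(l)|\le C(l+1)^{-2}.
$$

Replacing $X(s)$ by $u(s)$ changes the summand by $\sum_{ij}\Theta_{ij}\mathrm{Cov}(X_i,X_j)$. Use the first bound against $\Gamma$ and the second against $\Gamma'(s)$. The total change is at most

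$$
C\big(\langle k,\psi(n)\rangle+1/t\big)\le C\big(\Delta(n)+1/t\big).
$$

*Step 2: near-equilibrium of the modes.* Let $\dot u(s)=u(s+1)-u(s)$ and $D_j=\max_{s_0\le s\le t}|\dot u_j(s)|$. Lemma A.1(b) gives $\|\dot u(s)\|_1\le C/(s+1)$. Since

$$
\dot u_j(s+1)=q_j\dot u_j(s)+k_j(\mu_{s+1}-\mu_s),
$$

we have $D_j\le|\dot u_j(s_0)|+Ck_j/((1-q_j)t)$ when $h_j>0$, and $D_j=0$ otherwise. Therefore $\sum_jD_j\le C/t$.

The identity $(1-q_j)u_j=k_j\mu_s-\dot u_j$ now gives

$$
P_j(u(s))\le C(k_j+D_j),\qquad2h_ju_j(s)=k_j\mu_s+O(h_jk_j+D_j).
$$

*Step 3: matching noise and dissipation.* Substitute these estimates in (7). The leading part of $2Z_{ij}(u(s))$ is $\mu_s^2(4\cdot1_{i=j}h_ik_i-2k_ik_j)$. By (11), this is also the leading part of $\mu_s^2\mathcal E_{ij}$. More precisely,

$$
\begin{aligned}
\big|2Z_{ij}(u(s))-\mu_s^2\mathcal E_{ij}\big|\le{}&C\big[(h_i+h_j+\omega)k_ik_j+1_{i=j}h_i^2k_i\big]\\
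&+C\big[k_iD_j+D_ik_j+D_iD_j+1_{i=j}h_iD_i\big].
\end{aligned}
$$

Multiply by $g_i(l)g_j(l+n)$ and sum over $i,j,l$, using Lemma A.1(c) and $\sum G\le C$. The first bracket contributes at most $C(\omega G(n)+\langle k,hg(n)\rangle)\le C\Delta(n)$. The second contributes at most

$$
C\sum_{l<t}\big(G(l)/t+t^{-2}\big)+C\sum_iD_i\le C/t .
$$

*Step 4: telescoping.* We have $|\mu_s^2-\mu_t^2|\le C(l+1)/t$ and $|g(l)^\top\mathcal Eg(l+n)|\le CG(l)/(l+1)$. Replacing $\mu_s^2$ by $\mu_t^2$ thus costs $O(1/t)$. By Lemma A.1(a),

$$
g(l)^\top\mathcal E\,g(l+n)=G(2l+n)-G(2l+n+2).
$$

The sum over $l<t-s_0$ is $G(n)+O(1/t)$. This proves the population-loss part of (3).

*Step 5: the training loss.* Conditioning on step $t$ gives

$$
\mathrm{Cov}(\ell_t,\ell_{t+n+1})=\mathrm{Cov}(L_t,L_{t+n+1})+B^{-1}\,\mathbb E\langle g(n),V(X(t))\rangle .
$$

The form $\langle g(n),V\rangle$ can be written with coefficients $|\Theta_{ij}|\le C\psi_j(n)$. By Lemma A.4, replacing $X(t)$ by $u(t)$ costs $O(\Delta(n)+1/t)$. At $u(t)$, (7) and Step 2 bound the form by $C\langle g(n),D+hk\rangle$, which obeys the same bound. Since $G(n)-G(n+1)\le\Delta(n)$ and $\Delta(n+1)\le\Delta(n)$, the rest of (3) follows.

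Finally, (3) at $n=0$ gives

$$
B\,\mathrm{Var}\,\ell_t=2\mu_t^2+(B+2)\mathrm{Var}\,L_t\in\big[2\mu_t^2,\ 2\mu_t^2+C(\omega+1/t)\big].
$$

Dividing, and using $\mu_t\ge\sigma^2\ge1/c_\sigma$, proves (4). ∎

### B.2 Proof of Corollary 2

(a) Put $\mathsf K(n)=K(n-1)$ for $n\ge1$. Then $G(n-1)=\sum_{r\ge1}\mathsf K^{*r}(n)$, with ordinary convolution. One of any $r$ integers summing to $n$ is at least $n/r$. Since $\mathsf K$ is nonincreasing,

$$
\mathsf K^{*r}(n)\le r\kappa^{r-1}\mathsf K(\lceil n/r\rceil)\le Cr^{1+q_{\mathcal K}}\kappa^{r-1}\mathsf K(n).
$$

Thus $K\le G\le CK$ on the window. Lemma A.1(a) then gives $\Delta(n-1)\le C(\omega+1/n)G(n-1)$. Apply (4).

(b) By (2) and (4), $2\tau-1=(1-\kappa)^{-1}+O(\omega)$. By (6), $g_j(l)$ tends to $0$ if $h_j>0$ and to $(1-\kappa)^{-1}$ otherwise. Hence $\mu_\infty=(\sigma^2+R_{\rm app})/(1-\kappa)$. ∎

## C Proof of the exact law

The invariance below is the one behind Gaussian over-relaxation (Adler, 1981). Put $\mu=2\sigma^2/(2-\eta\varrho)$ and $s^2=\eta\mu/2$. Let $e=a_0-a^\star\sim\mathcal N(0,s^2I)$, $r=\langle\phi,e\rangle-\varepsilon$, and $e'=e-\eta\phi r$. Given $\phi$, the pair $(r,e')$ is centered Gaussian, with

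$$
\mathrm{Var}\,r=s^2\varrho+\sigma^2=\mu,\qquad\mathrm{Cov}(e')=s^2I+(\eta^2\mu-2\eta s^2)\phi\phi^\top=s^2I,\qquad\mathrm{Cov}(r,e')=-s^2\phi .
$$

This proves invariance. The conditional mean of $\ell_{n+1}$ after the first step is $e'^\top(\mathcal T^nH)e'$ plus a constant. Neither marginal of $(r,e')$ depends on $\phi$, so Wick's formula gives

$$
\mathrm{Cov}(\ell_0,\ell_{n+1})=2s^4\,\mathbb E\big[\phi^\top(\mathcal T^nH)\phi\big]=\mu^2G(n)/2 .
$$

Since $\mathrm{Var}\,\ell_0=2\mu^2$, we obtain $4\rho(n+1)=G(n)$.

The map $\mathcal T$ preserves positive semidefiniteness and is self-adjoint for the trace pairing. Also $I-\mathcal TI=\eta(2-\eta\varrho)H$, so

$$
\eta(2-\eta\varrho)\sum_{n<J}\mathcal T^nH=I-\mathcal T^JI\preceq I .
$$

Therefore $\operatorname{tr}(H\,\mathcal T^JI)=\operatorname{tr}(\mathcal T^JH)\to0$. Pairing the display with $H$ gives $\sum G=\eta\varrho/(2-\eta\varrho)$. Hence $2\tau-1=1+\sum G=\mu/\sigma^2$. ∎

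## D Proofs for a single loss curve

### D.1 Proof of Theorem 4

Fix $n<v$. Write $b=b_n$ and $J=\lceil\theta^6N\rceil$, so that $b\le v\le J$. Take $N$ large enough that $M\le N/4$ and $8J\le M$.

*Step 1: removing the trend.* The projection onto polynomials of degree less than $p$ has entries $O(1/M)$, because the normalized Gram matrix of rescaled monomials converges to the Hilbert matrix. By Lemma A.1(b), the $p$-th differences of $\mu$ are $O(N^{-p})$ on the window. Newton's formula therefore approximates $\mu$ there by a polynomial, within $C\theta^p\le C(BM)^{-1/2}$. Together with (10), this gives

$$
\|\tilde\ell_t-(\ell_t-\mu_t)\|_4\le C(BM)^{-1/2}.
$$

Let $U_t$ be $2B$ times the product of the two block averages in $\widehat C(n)$, with $\ell-\mu$ in place of $\tilde\ell$. By (10), each such average has $L^4$ norm at most $C(Bb)^{-1/2}$. Thus $\|U_t\|_2\le C/b$. Moreover $\widehat C(n)$ differs from the average of the $U_t$, in $L^1$, by at most $C(bM)^{-1/2}\le C\theta/(n+1)$.

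*Step 2: averaging in time.* The centered variables $U_t-\mathbb E_{t-2J}U_t$ are uncorrelated when their indices differ by at least $4J$. Their average therefore has $L^2$ norm at most $Cb^{-1}\sqrt{J/M}\le C\theta/(n+1)$.

*Step 3: restarting the run.* Put $t_0=t-2J$. Take $s$ in the first block of $U_t$ and $s'$ in the second. Then $s-t_0\ge J$, and $j=s'-s-1$ satisfies $n\le j\le n+2\theta(n+1)$. Theorem 1 is uniform over initial points, so it applies to the run restarted at $t_0$:

$$
\big|2B\,\mathrm{Cov}_{t_0}(\ell_s,\ell_{s'})-(\mathbb E_{t_0}L_s)^2G(j)\big|\le CL_{t_0}^2\big(\Delta(n)+1/J\big).
$$

By (5) and (9), $\mathrm{Var}(\mathbb E_{t_0}L_s)\le C/(BJ)$, and likewise for $s'$. Centering at $\mu$ instead of at the conditional means thus costs $C/J$ in $L^1$. The same bound gives

$$
\mathbb E\big|(\mathbb E_{t_0}L_s)^2-\mu_N^2\big|\le C(J^{-1/2}+M/N)\le C\theta .
$$

Lemma A.1(a) gives $G(n)\le C/(n+1)$ and $G(n)-G(j)\le C\theta/(n+1)$. Also $1/J\le\theta/(n+1)$. Hence

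$$
\mathbb E\big|\mathbb E_{t_0}U_t-\mu_N^2G(n)\big|\le C\Big(\Delta(n)+\frac\theta{n+1}\Big).
$$

The three steps prove the first claim. The second follows from (10) and $|\mu_t-\mu_N|\le C\theta$ on the window. ∎

### D.2 Proof of Corollary 5

Sum Theorem 4 over $n<v$, and use (2), Markov's inequality, and $\mu_N\ge1/c_\sigma$. For any fixed $c>0$, with the stated probability,

$$
|\widehat\mu-\mu_N|+\sum_{n<v}|\widehat G(n)-G(n)|\le c\,\xi .
$$

Identify a kernel $f$ with $\sum_{n<v}f(n)z^{n+1}$ modulo $z^{v+1}$, normed by the $\ell^1$ norm of its coefficients. Then $1-K=(1+G)^{-1}$ has norm at most $2$, and $1-\widehat K=(1+\widehat G)^{-1}$. For $c\le1/8$, a Neumann series gives $\|\widehat K-K\|\le8c\,\xi\le\xi$.

The mean modal errors of the continuation satisfy

$$
u'(s+1)=Au'(s)-\beta_s\,k\,\big(\mu'_s\mathbf 1+u'(s)\big),\qquad0\le u'(s)\le u(s).
$$

For $s\ge N$ we have $k_ju_j(s)\le Ch_j\pi_j(N)$. By Lemma A.1(c), the term $ku'$ therefore changes $\mu'_t$ by at most $C\sum_j\pi_j(N)\le C(\omega+1/N)$. Thus, for $N\le t\le N+v$,

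$$
\mu'_t=\mu_N-\sum_{N\le s<t}G(t-1-s)\beta_s\mu'_s+O(\omega+\theta).
$$

View $G$ and $K$ as convolution operators and $\beta$ as a multiplication operator. Then $(I+G\beta)^{-1}=(I-K(1-\beta))^{-1}(I-K)$ has sup-norm at most $2/(1-\kappa)$, uniformly in $\beta$. For small $c$, another Neumann series gives $\max_t|\widehat\mu'_t-\mu'_t|\le C(c\,\xi+\omega+\theta)$.

We may assume $\omega+\theta\le c\,\xi$, since otherwise the probability bound is vacuous after enlarging its constant. Taking $c$ small finishes the proof. ∎

### D.3 Proof of Proposition 6

(a) Take $\sigma^2=1-\kappa$ and $X_j(0)=k_j/(1-q_j)$ on the positive modes, with no null-space error. Then $L_0=1$ and $AX(0)=X(0)$.

(b) Fix $B$, and take $\widehat H=I_d$ and $\eta=(Nv_N)^{-1/2}$. For $c\in\{1/4,1/2\}$, let $d=\lceil2cB/\eta\rceil$ and use the target from (a). Then $\kappa\to c$ and $\omega=O(\eta)$. Since $\eta v_N\to\infty$, we also have $\sum_{n<v_N}K(n)\to c$.

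By (5) and (9), $B\,\mathrm{Var}\,L_t\le Ct\eta^2$. Given the past, $\ell_t\sim L_t\chi_B^2/B$, and eventually $L_t\ge\sigma^2\ge1/3$. Compare the law of $(\ell_t)_{t<N}$ with that of $N$ independent $\chi_B^2/B$ variables. By the chain rule and convexity, the relative entropy is at most

$$
\frac B2\sum_{t<N}\mathbb E\big[L_t-1-\log L_t\big]\le CB\sum_{t<N}\mathrm{Var}\,L_t\le CN^2\eta^2=\frac{CN}{v_N}\longrightarrow0 .
$$

By Pinsker's inequality, both models approach the same reference law in total variation. ∎
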